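# Tight Regret Bounds for Bi-Dimensional CDFs With Changing or Rough Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner maximizes $g(x)\cdot\mathbb P_{X\sim\mathcal D}(X\le x)$ over $[0,1]^2$, knowing the payoff $g$ and observing one bit $\mathbb I(X_t\le x_t)$ per round. Castiglioni, Lunghi and Marchesi obtained regret $\widetilde O(T^{7/10})$ when $g$ is fixed and Lipschitz. We show that neither assumption can be dropped.

If the Lipschitz payoff may change and is announced before each round, the minimax regret is $\widetilde\Theta(T^{5/7})$. For fixed $\beta$-Hölder payoffs it is $\Omega(T^{(3-\beta)/(4-\beta)})$. This exceeds $T^{7/10}$ for $\beta<2/3$, and we prove it tight for $\beta\le1/2$. For fixed payoffs of Hardy–Krause variation $V$, the rate is $\widetilde\Theta(\min\{V^{1/3}T^{2/3},T^{3/4}\})$. One construction gives all three lower bounds.

## 1 Introduction

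Consider a learner who repeatedly chooses a point $x\in[0,1]^2$ and earns, in expectation,
$$g(x)\cdot F(x),\qquad F(x)=\mathbb P_{X\sim\mathcal D}(X\le x).$$
The payoff $g$ is known, the distribution $\mathcal D$ is not, and the only feedback is whether a fresh sample lies below $x$. The leading example is bilateral trade. There $x$ encodes two posted prices, $F$ is the probability of a trade, and $g$ is the value of a trade to the intermediary.

In one dimension the optimal regret is $\widetilde\Theta(T^{2/3})$ [KL03]. In two dimensions, learning $F$ uniformly and then committing gives $\widetilde O(T^{3/4})$ [CLM26b]. Castiglioni, Lunghi and Marchesi improved this to $\widetilde O(T^{7/10})$ for every fixed Lipschitz payoff [CLM26a]. They later reached $\widetilde O(T^{2/3})$ for the profit $g(x)=1-x_1-x_2$ [CLM26c]. The regret lower bound used in these works is the one-dimensional one.

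The $T^{3/4}$ bound asks very little of the payoff. It holds when $g$ changes in every round, and it depends only logarithmically on the Lipschitz constant. The faster algorithms are built around the near-optimal set of a single regular payoff. This raises a question.

> Does the $\widetilde O(T^{7/10})$ guarantee extend to payoffs that change over time, or that are rougher than Lipschitz? If not, which rate replaces it?

### 1.1 Main Contributions

Both extensions are impossible. For changing payoffs, the optimal rate lies strictly between $T^{7/10}$ and $T^{3/4}$.

**Theorem** (informal version of Theorem 3.1). *With changing Lipschitz payoffs and a fixed distribution, the minimax regret is $\widetilde\Theta(T^{5/7})$. The lower bound holds even if the whole payoff sequence is known in advance.*

For a fixed payoff, we identify a continuum of optimal exponents.

**Theorem** (informal version of Theorem 3.2). *For $\beta$-Hölder payoffs, the minimax regret is $\Omega(T^{(3-\beta)/(4-\beta)})$, and this is tight for $\beta\le1/2$. For $L$-Lipschitz payoffs with $T^{1/7}\le L\le T^{1/4}$, it is $\widetilde\Theta(L^{1/3}T^{2/3})$.*

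If roughness is measured by variation, the same lower bound is tight over the whole range.

**Theorem** (informal version of Theorem 3.3). *For payoffs of Hardy–Krause variation $V$, the minimax regret is $\widetilde\Theta(\min\{V^{1/3}T^{2/3},T^{3/4}\})$.*

In particular, the rate of [CLM26c] extends from the affine profit to every $C^2$ payoff.

We do not determine the exponent for fixed $\beta$-Hölder payoffs with $1/2<\beta\le1$. Our bounds place the smoothness needed for regret $T^{7/10}$ between $\beta=2/3$ and $\beta=4/5$. The algorithm for changing payoffs runs in polynomial time. Those for fixed payoffs come from the minimax theorem, and we make no claim about their efficiency.

### 1.2 Challenges and Techniques

**A Failed Approach: Repeating a Pricing Instance.** With $m$ different payoffs, one would like to make the learner solve $m$ pricing problems. In the usual construction, however, each candidate for an $\epsilon$-improvement needs its own mass $\epsilon$. All the problems together then have only $1/\epsilon$ candidates. Indeed, in one dimension, UCB on a grid has regret $\widetilde O(T^{2/3})$ even with changing payoffs.

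**Hiding Atoms on Antidiagonals.** Points of an antidiagonal are incomparable, so an atom at one of them is invisible from the others. The atom can take its mass from a reservoir just above the line, which many candidates share. Each of $m$ antidiagonals can therefore hide a full search problem. The learner can test many candidates at once by moving above the line, but the payoff penalizes this.

**Learning Without a Fixed Candidate Set.** Relative learning [CLM26a] interpolates between measurements above and below a point. When the payoff changes, these measurements need not be cheap at the same time. We use only local information: on a rectangle of small mass, $F$ is nearly a sum of two univariate functions, which can be recovered from a sparse graph of measurements.

**Certificates.** For a fixed payoff, we reduce regret minimization to verifying a given CDF on its near-optimal set. For Hölder payoffs we cannot afford to verify the increments across all wide columns. We verify only that few of them are wrong, and remove the exceptions by an induction that alternates between rows and columns.

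### 1.3 Related Works

**CDF Learning and Profit Maximization.** The closest works are [CLM26a, CLM26b, CLM26c]. We borrow their dyadic decomposition of increments and their use of monotonicity inside a column. Section 6.1 adapts the rerouting through near-optimal representatives of [CLM26c]. Exchanging coordinates between two good price pairs is also used in [BDFL26], for independent regular valuations.

**Lower Bounds and Contexts in Bilateral Trade.** Perturbations that can be located quickly only through costly actions underlie the $T^{3/4}$ lower bounds for gain from trade [CCCFL23, CJLZ25]. In contextual bilateral trade [GBCCP24], the context shifts the valuations. Here their distribution stays fixed and only the objective moves.

**General Tools.** Section 5 combines the layered elimination of Auer [Aue02] with greedy spanners [ADDJS93]. Our reduction to certificates applies the information-ratio method [RV16] together with minimax duality [BDKP15, LS19].

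## 2 Preliminaries

A distribution $\mathcal D$ on $[0,1]^2$ with CDF $F$, and payoffs $g_1,\dots,g_T:[0,1]^2\to[-1,1]$, are chosen before play. In round $t$, the learner sees $g_t$, picks $x_t$, and observes $\mathbb I(X_t\le x_t)$ for an independent $X_t\sim\mathcal D$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\sup_x g_t(x)F(x)-g_t(x_t)F(x_t)\Big).$$
The payoff is *fixed* if $g_t=g$ for all $t$. This is the model of [CLM26a].

### 2.1 Classes of Payoffs

For $L\ge1$ and $0<\beta\le1$, a payoff is *$(L,\beta)$-Hölder* if $|g(x)-g(y)|\le L\|x-y\|_1^\beta$.

For a function $f$ and a rectangle $R=[a,a']\times[y,y']$, write
$$D_f(a,a';y)=f(a',y)-f(a,y),\qquad f[R]=D_f(a,a';y')-D_f(a,a';y).$$
The *(Hardy–Krause) variation* of $g$ is the supremum of $\sum_R|g[R]|$ over grid partitions of the square, plus the total variations of $g(\cdot,1)$ and $g(1,\cdot)$.

The notation $\widetilde O$ hides polylogarithmic factors in all parameters, and constants depending on $\beta$.

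### 2.2 Grids and Increments

Let $\mathcal G=\{0,1/K,\dots,1\}^2$. We call first coordinates *abscissas* and second coordinates *heights*.

For an $(L,\beta)$-Hölder payoff, restricting to $\mathcal G$ loses at most $L(2/K)^\beta$ per round. To see this, round $x$ up if $g(x)\ge0$ and down otherwise.

**Lemma 2.1.** *Let $F,F'$ be CDFs, let $H=F'-F$, and let $a\le a'$.*

1. *If $y^-\le y\le y^+$ and $D_F(a,a';y^+)-D_F(a,a';y^-)\le\eta$, then*
$$|D_H(a,a';y)|\le\max_\pm|D_H(a,a';y^\pm)|+\eta.$$
2. *If $D_F(a,a';1)\le\eta$, $u,u'\in[a,a']$ and $y\le y^+$, then*
$$|D_H(u,u';y)|\le|D_H(a,a';y^+)|+\eta.$$

*Proof.* The increment $D_{F'}(a,a';y)$ is the probability of $(a,a']\times[0,y]$, so it is nondecreasing in $y$. This gives the first part. For the second, assume $u\le u'$. Then $0\le D_F(u,u';y)\le\eta$ and
$$0\le D_{F'}(u,u';y)\le D_{F'}(a,a';y^+)\le D_H(a,a';y^+)+\eta.\qquad\blacksquare$$

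We allow $a=-1$, where both CDFs vanish. The lemma also holds with the coordinates exchanged.

### 2.3 Uniform Learning

**Theorem 2.2** ([CLM26b, Theorem 3.1], two-dimensional case). *Given $\Delta>0$ and $\delta\in(0,1)$, there is an algorithm that uses $\Delta^{-3}\log(K/\delta)^{O(1)}$ rounds and, with probability at least $1-\delta$, estimates $F$ within $\Delta$ at every point of $\mathcal G$.*

Taking $\Delta=T^{-1/4}$ and then playing greedily gives regret $\widetilde O(T^{3/4})$ for all the payoffs we consider.

## 3 Main Results and Proof Plan

Each lower bound below means that every algorithm suffers the stated regret on some distribution.

**Theorem 3.1.** *There is an algorithm with $R_T=\widetilde O(T^{5/7})$ for every sequence of $1$-Lipschitz payoffs. Conversely, for each $T$ there is such a sequence that forces $R_T=\Omega(T^{5/7})$, even if it is known in advance.*

**Theorem 3.2.** *Let $\rho=(LT^{3-\beta})^{1/(4-\beta)}$.*

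1. *The fixed $(L,\beta)$-Hölder payoff $g(x)=1-\min\{1,L|x_1+x_2-1|^\beta\}$ forces $R_T=\Omega(\min\{\rho,T^{3/4}\})$.*
2. *Every fixed $(L,\beta)$-Hölder payoff admits $R_T=\widetilde O(\min\{\rho+T^{5/7},T^{3/4}\})$.*
3. *If $L=1$ and $\beta\ge1/2$, it also admits $R_T=\widetilde O(T^{(6+3\beta)/(8+5\beta)})$.*

The first two parts match whenever $\rho\ge T^{5/7}$. This covers every $\beta\le1/2$, as well as $\beta=1$ with $L\ge T^{1/7}$. The exponent in the third part is $7/10$ at $\beta=4/5$ and $9/13$ at $\beta=1$.

**Theorem 3.3.** *Every fixed $(L,\beta)$-Hölder payoff of variation at most $V$, where $V\ge1$, admits*
$$R_T=\widetilde O\big(\min\{V^{1/3}T^{2/3},T^{3/4}\}\big).$$
*For every $V\ge1$, some $V$-Lipschitz payoff of variation at most $V$ forces this regret, up to logarithmic factors.*

**Corollary 3.4.** *Suppose the payoff sequence consists of at most $m$ constant stretches, where $m$ is known, and each payoff is $1$-Lipschitz with variation at most $6$. Then the minimax regret is $\widetilde\Theta(\min\{m^{1/3}T^{2/3},T^{5/7}\})$.*

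Section 4 proves one lower bound with adjustable parameters. Section 5 gives the algorithm for changing payoffs, and Section 6 treats fixed payoffs. Section 7 chooses the parameters.

## 4 Hide One Atom per Antidiagonal

Let $\omega(r)=\min\{1,Lr^\beta\}$. This function is concave and nondecreasing, and $\omega(r)\ge r$ on $[0,1]$. For an integer $m\ge1$ and $\epsilon>0$, set
$$\tau=\frac1{8m},\qquad b=\frac\epsilon\tau,\qquad c_k=1+(k-1)\tau\quad(1\le k\le m).$$
Throughout this section, $z=x_1+x_2$.

*Stage $k$* consists of $n=\lfloor T/m\rfloor$ consecutive rounds with the $(L,\beta)$-Hölder payoff
$$g^k(x)=1-\omega(|z-c_k|).$$
Leftover rounds use $g^m$. We ignore them, since each round has nonnegative regret.

**Proposition 4.1.** *There is an absolute constant $\kappa\in(0,1/40]$ such that these payoffs force $R_T\ge\epsilon T/8$ whenever*
$$mb\le\kappa,\qquad m\,\omega(b)\le1,\qquad m\le T\le\kappa\,\omega(b)\,\epsilon^{-4}.$$

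We assume these conditions for the rest of the section. In particular, $8\epsilon\le b$ and $5b\le\tau$.

### 4.1 The Distributions

The base distribution has mass $1/4$ at the origin. For each $k$, it has a *reservoir* on the segment $\{x\in[0,1]^2:z=c_k+b\}$, with density $\tau$ with respect to $x_1$. The reservoirs have total mass at most $1/8$. The remaining mass sits at $(1,1)$.

Away from $(1,1)$, the base CDF equals
$$f(z)=\frac14+\tau\sum_k(z-c_k-b)_+.$$
This function is nondecreasing, with slope at most $1/8$.

Independently for each $k$, draw a fair bit $\xi_k$ and a uniform $\sigma_k\in[1/2,3/4]$. Let $s^k=(\sigma_k,c_k-\sigma_k)$. For $u$ uniform on $[0,b]$, put
$$p=s^k+(-u,\,b+u),\qquad q=s^k+(b+u,\,-u).$$
If $\xi_k=1$, add to the base distribution the signed measure
$$\epsilon\big(\delta_{s^k}+\mathrm{law}(p\vee q)-\mathrm{law}(p)-\mathrm{law}(q)\big),$$
where $\vee$ is the coordinatewise maximum and the laws are taken over $u$.

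All these points lie in the square. The two negative terms have density $\epsilon/b=\tau$ on disjoint parts of the $k$-th reservoir. The result is therefore a probability distribution. For $x\ne(1,1)$, its CDF is
$$F(x)=f(z)+\epsilon\sum_k\xi_kH_k(x)\in[1/4,3/8],$$
where
$$H_k(x)=\mathbb I(x\ge s^k)-\mathbb P_u(x\ge p\text{ or }x\ge q).$$

**Lemma 4.2.** *We have $|H_k|\le1$ and $H_k(s^k)=1$. Moreover:*

1. *$H_k(x)>0$ implies $x\ge s^k$ and $c_k\le z<c_k+4b$.*
2. *$H_k(x)\neq0$ implies $x_1-s_1^k\in[-b,2b]$ or $x_2-s_2^k\in[-b,0]$.*
3. *$\pi_k(x):=\mathbb P_{\sigma_k}(H_k(x)\ne0)\le16\min\{b,(z-c_k)_+\}$.*

*Proof.* Suppose $x\ge s^k$. Then $H_k(x)\ge0$. If some coordinate of $x-s^k$ is at least $2b$, then $x$ dominates $p$ or $q$ for every $u$, so $H_k(x)=0$.

Suppose $x\not\ge s^k$. Then $H_k(x)\le0$. In this case $x\ge p$ forces $x_1-s^k_1\in[-b,0)$, and $x\ge q$ forces $x_2-s_2^k\in[-b,0)$. This proves parts 1 and 2.

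Since $\sigma_k$ has density $4$, part 2 gives $\pi_k\le16b$. If $z<c_k+b$, then $H_k(x)=\mathbb I(x\ge s^k)$. This is nonzero only when $\sigma_k\in[c_k-x_2,x_1]$, which has probability at most $4(z-c_k)_+$. ∎

### 4.2 The Cost of Information

Call stage $i$ *good* if $\xi_i=1$ and $H_k(s^i)=0$ for all $k\ne i$. Given $\xi_i=1$, this fails with probability at most $16mb$.

In stage $i$, the *penalty* of an action $x$ is $w=\omega(|z-c_i|)$. The action is a *hit* if $x\ge s^i$ and $w\le8\epsilon$.

**Lemma 4.3.** *Let $x$ be an action with penalty $w$ in stage $i$.*

1. *Its regret is at least $w/8-\epsilon$.*
2. *If the stage is good and $x$ is not a hit, its regret is at least $\epsilon$.*
3. *$\sum_{k\ge i}\pi_k(x)\le144\,bw/\omega(b)$.*

*Proof.* Since $(z-c_i)_+\le w$ and $f\ge1/4$,
$$(1-w)f(z)\le f(z)-w/4\le f(c_i)-w/8.$$
The intervals $[c_k,c_k+4b)$ are disjoint, so at most one $H_k(x)$ is positive. Hence
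$$g^i(x)F(x)\le f(c_i)-w/8+\epsilon\,\mathbb I(H_k(x)>0\text{ for some }k).\tag{1}$$
This also holds at $(1,1)$, where $g^i\le1/8$.

Consider the points $(\sigma,c_i-\sigma)$ with $\sigma\in[1/2,3/4]$. By Lemma 4.2, the values of $\sigma$ at which some $H_k$ is nonzero have total length at most $4mb<1/4$. The optimal reward is thus at least $f(c_i)$, and (1) gives part 1.

In a good stage, $s^i$ earns $f(c_i)+\epsilon$. If $w>8\epsilon$, part 2 follows from (1). Otherwise $|z-c_i|\le8\epsilon\le b$, so $H_k(x)\le0$ for $k\ne i$. As $x$ is not a hit, $H_i(x)\le0$ too, and (1) again gives part 2.

For part 3, concavity and monotonicity of $\omega$ give $\min\{b,|z-c_i|\}\le bw/\omega(b)$. So the term $k=i$ is at most $16bw/\omega(b)$. Each later term is at most $16b$, and the number of nonzero later terms is at most
$$(z-c_i)_+/\tau\le8mw\le8w/\omega(b).\qquad\blacksquare$$

*Proof of Proposition 4.1.* Let $R$ be the regret averaged over $\xi$ and $\sigma$. We may assume $R\le\epsilon T$. Lemma 4.3(1) then bounds the total penalty:
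$$\mathbb E\sum_{t\le mn}w_t\le16\epsilon T.$$

Let $P_k^0$ and $P_k^1$ be the joint laws, given $\xi_k=0$ and $\xi_k=1$, of $\sigma$, the other bits, and the history through stage $k$. Under $P_k^0$, the history is independent of $\sigma_k$. Bernoulli laws with means in $[1/4,3/8]$ at distance at most $\epsilon$ have divergence at most $6\epsilon^2$. By the chain rule,
$$d_k:=\mathrm{KL}(P_k^0\|P_k^1)\le6\epsilon^2\sum_{t\le kn}\mathbb E[\pi_k(x_t)\mid\xi_k=0]\le12\epsilon^2\sum_{t\le kn}\mathbb E[\pi_k(x_t)].$$
Summing over $k$ and using Lemma 4.3(3) with $b=8m\epsilon$, we obtain
$$\frac1m\sum_kd_k=O\!\left(\frac{\epsilon^4T}{\omega(b)}\right)=O(\kappa).$$

Under $P_k^0$, each action in stage $k$ is a hit with probability at most $32\epsilon$. By Pinsker's inequality, the expected fraction of hits under $P_k^1$ is at most $32\epsilon+\sqrt{d_k/2}$. Lemma 4.3(2) and Jensen's inequality now give, for small enough $\kappa$,
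$$R\ge\frac{\epsilon n}2\sum_k\Big(1-16mb-32\epsilon-\sqrt{d_k/2}\Big)\ge\frac{\epsilon mn}4\ge\frac{\epsilon T}8.\qquad\blacksquare$$

## 5 Local Learning for Changing Payoffs

In this section all payoffs are $1$-Lipschitz, $\epsilon=T^{-2/7}$ and $K=\lceil1/\epsilon\rceil$. The *gap* of a point in round $t$ is its regret relative to the best grid point for $g_t$.

### 5.1 The Algorithm

**Boxes.** Run Theorem 2.2 with $\Delta=\sqrt\epsilon$ and $\delta=1/T$. Make the estimate $\widetilde F(\cdot,1)$ nondecreasing by taking running maxima, which preserves its accuracy. Group the abscissas by the value of $\lfloor(a+\widetilde F(a,1))/\sqrt\epsilon\rfloor$, and group the heights likewise.

This partitions $\mathcal G$ into $O(1/\epsilon)$ *boxes*. Each has at most $n=O(\epsilon^{-1/2})$ abscissas and heights in total. If the estimates are accurate, every function $g_tF$ varies by at most $6\sqrt\epsilon$ on each box.

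**Estimators.** For each power of two $\theta\in[\epsilon,1]$, we keep a separate estimator with parameters
$$\Lambda=2\lceil\log_2n\rceil+1,\qquad\eta=\frac\theta{4(\Lambda+1)},\qquad M=\lceil10\eta^{-2}\ln T\rceil.$$
It maintains a partition of $\mathcal G$ into rectangles, each *untested* or *light*. Initially these are the boxes, all untested. Given a point $x$ in a rectangle $R$, the estimator either asks for one sample or answers with an estimate of $F(x)$.

1. Suppose $R$ is untested. The estimator asks for a sample at a corner of $R$, cycling through the four corners. Once each has $M$ samples, it computes the empirical value of $F[R]$. If this is at most $2\eta$, or $R$ has a single abscissa, then $R$ becomes light. Otherwise $R$ is split into two untested rectangles by halving its set of abscissas.
2. Suppose $R$ is light. It carries $M$ bipartite graphs between its abscissas and its heights, initially empty. If $x_1$ and $x_2$ are at distance more than $\Lambda$ in some graph, the estimator asks for a sample at $x$. It adds the edge $x_1x_2$ to the first such graph and labels it with the observed bit.
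3. Otherwise, it takes the lexicographically first shortest path from $x_1$ to $x_2$ in each graph. It sums the labels along each path with signs $+,-,\dots,+$, and answers with the average $\widehat F_\theta(x)$ of the $M$ sums.

**One Round.** Start with $\mathcal A=\mathcal G$. For $\theta=1,1/2,\dots$ in turn, submit the points of $\mathcal A$ to estimator $\theta$ in a fixed order. If it asks for a sample, play that point and end the round. Otherwise, keep the points whose value $g_t\widehat F_\theta$ is within $2\theta$ of its maximum over $\mathcal A$. If no estimator asks for a sample, play any surviving point.

### 5.2 Analysis

**Lemma 5.1.** *With probability $1-O(1/T)$, every estimator $\theta$ has error at most $\theta$ in all its answers. Moreover, it asks for $\widetilde O(\epsilon^{-1}\theta^{-2})$ corner samples and $\widetilde O(\epsilon^{-3/2}\theta^{-2})$ edge samples.*

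*Proof.* By Hoeffding's inequality and a union bound, we may assume that every empirical value of $F[R]$ is accurate within $\eta$. Light rectangles then have $F[R]\le3\eta$, and split rectangles have $F[R]>\eta$. Rectangles at the same splitting depth are disjoint, so at most $1/\eta$ are split at each depth. Thus $\widetilde O(1/\epsilon)$ rectangles are ever created, which bounds the corner samples.

Each graph has girth at least $\Lambda+2$. A graph on at most $n$ vertices with more than $2n$ edges contains a subgraph of minimum degree at least $3$, and hence a cycle of length at most $2\log_2n+2$. So each graph has at most $2n$ edges, which bounds the edge samples.

On a light rectangle with lower corner $(a,y)$,
$$F(x)=F(x_1,y)+F(a,x_2)-F(a,y)+G(x),\qquad0\le G\le3\eta.$$
The univariate terms telescope along a path. If each label were replaced by its mean, an answer would therefore have error at most $3\eta(\Lambda+1)$.

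It remains to bound the noise. Draw all samples from independent tapes, with separate corner and edge tapes for each estimator. Condition on the initial phase, on the tapes of all coarser estimators, and on the corner tapes of estimator $\theta$. The answers of estimator $\theta$ affect neither its own state nor any coarser state. Hence all its inputs, graphs and paths are now determined, and its labels are independent bits.

Each answer uses at most $M\Lambda$ distinct labels, with coefficients $\pm1/M$. Its noise therefore exceeds $\Lambda\eta$ with probability at most $2e^{-2M\eta^2}$. A union bound over rounds, points and estimators completes the proof. ∎

**Proposition 5.2.** *The algorithm has regret $\widetilde O(T^{5/7})$.*

*Proof.* The failure events contribute $O(1)$. Outside them, the best grid point is never removed from $\mathcal A$. Survivors of estimator $\theta$ have gap at most $4\theta$, so its inputs have gap at most $8\theta$. An edge sample thus has gap at most $8\theta$, and a corner sample at most $8\theta+6\sqrt\epsilon$.

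Including the initial phase, the remaining rounds and the discretization,
$$R_T=\widetilde O\!\left(\epsilon^{-3/2}+\sum_\theta\Big(\frac{\theta+\sqrt\epsilon}{\epsilon\theta^2}+\frac1{\epsilon^{3/2}\theta}\Big)+\epsilon T\right)=\widetilde O(\epsilon^{-5/2}+\epsilon T)=\widetilde O(T^{5/7}).\qquad\blacksquare$$

## 6 Certify the Near-Optimal Set

Fix a payoff $g$ and a grid $\mathcal G$. For a CDF $F$ and $\theta\in(0,1]$, let
$$\operatorname{gap}(x)=\max_{\mathcal G}gF-g(x)F(x),\qquad S=\{x\in\mathcal G:\operatorname{gap}(x)\le2\theta\}.$$

**Definition 6.1.** A *$\theta$-certificate* for $F$ is a weight function $w:\mathcal G\to[0,\infty)$ such that, for every CDF $F'$ and $H=F'-F$,
$$\sum_xw(x)H(x)^2<1\quad\Longrightarrow\quad|H|<\theta\text{ on }S.$$
Its *price* is $\sum_xw(x)(\theta+\operatorname{gap}(x))$.

**Lemma 6.2.** *Let $0<\epsilon\le1$ and $\Pi>0$. Suppose that, for each $\theta\in[\epsilon/4,1]$, every CDF has a $\theta$-certificate of price at most $\Pi\epsilon/\theta$. Then some algorithm has regret at most*
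$$\epsilon T+O\big(\Pi\log(2/\epsilon)\log|\mathcal G|\big)$$
*against the best grid point.*

The proof is in Appendix A.

The two constructions below use an accuracy $\eta$ slightly smaller than $\theta$. To *test* a point means to add $\eta^{-2}$ to its weight. When verifying a certificate we assume $\sum wH^2<1$, so $|H|<\eta$ at every tested point.

### 6.1 Payoffs of Bounded Variation

**Lemma 6.3.** *If $g$ has variation at most $V$, where $V\ge1$, then every CDF has a $\theta$-certificate of price $\widetilde O(V\theta^{-2})$.*

*Proof.* On the grid we can write $g(x)=\sum_{u\in\mathcal G}\alpha_u\mathbb I(x\le u)$ with $\sum|\alpha_u|\le1+V$. Thus
$$g(x)F(x)=\mathbb E\sum_u\alpha_u\mathbb I(X\le x\le u).$$
The indicator $f$ of a rectangle satisfies $\sum_Q|f[Q]|\le4$, where $Q$ ranges over the elementary grid squares. Hence the measure
$$\lambda(Q)=F[Q]+|\operatorname{gap}[Q]|$$
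on these squares has total mass at most $9V$.

**Tiles.** Let $\eta=11V2^{-J}$, where $J$ is the least positive integer with $3\eta(J+2)<\theta$. Put
$$\phi(a)=\frac{F(a,1)+\lambda([0,a]\times[0,1])}{11V}\in[0,1).$$
For $0\le j\le J$, group the abscissas into *level-$j$ columns* by the value of $\lfloor2^j\phi\rfloor$. Cut each column $C$ into *tiles* by grouping heights according to
$$\big\lfloor\lambda([\min C,\max C]\times[0,y])/\eta\big\rfloor.$$
At level $0$, also cut according to $\lfloor F(1,y)/\eta\rfloor$. Each level has $O(V/\eta)$ tiles, each of $\lambda$-mass at most $\eta$.

If $s,s'\in S$ share a tile, nonnegativity of gaps gives
$$\operatorname{gap}(s'_1,s_2)\le\operatorname{gap}(s)+\operatorname{gap}(s')+\eta\le5\theta.\tag{2}$$

**Tests.** Choose a representative from $S$ in every tile that meets $S$. For $s\in S$, let $a_j$ be the abscissa of the representative of its level-$j$ tile. Set $a_{-1}=-1$.

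For each $j\geq1$, group the points of $S$ by their tiles at levels $j-1$ and $j$. For $j=0$, use the level-$0$ tile alone. There are $O(V/\eta)$ groups for each $j$, because inside a column we are overlaying two partitions into intervals.

In each group, let $y^-$ and $y^+$ be the extreme heights. Test $(a_{j-1},y^\pm)$ and $(a_j,y^\pm)$, omitting points with abscissa $-1$. In each level-$J$ tile that meets $S$, also test the two upper corners of the bounding box of its points of $S$.

By (2), all $O(JV/\eta)$ tested points have gap at most $5\theta$. This gives the stated price.

**Correctness.** For $s\in S$, Lemma 2.1(1) gives $|D_H(a_{j-1},a_j;s_2)|\le3\eta$ for every $j$. Lemma 2.1(2) gives $|D_H(a_J,s_1;s_2)|\le3\eta$. These increments sum to $H(s)$, so $|H(s)|\le3\eta(J+2)<\theta$. ∎

### 6.2 Hölder Payoffs

For rough payoffs, exchanging coordinates can be expensive, so (2) is unavailable. We will test many points inside $S$ and put only small weights far from it.

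**Lemma 6.4.** *If $g$ is $(L,\beta)$-Hölder and $r\in[\theta,1]$, then every CDF has a $\theta$-certificate of price*
$$\widetilde O\big(Lr^\beta\theta^{-3}+r^{-1}\theta^{-3/2}\big).$$

*Proof.* Let $\eta=3\cdot2^{-J}$, where $J$ is the least positive integer with $36(J+1)^3\eta\le\theta$. Set
$$j^*=\lceil\log_2(1/r)\rceil,\qquad\ell_0=\big\lfloor\log_4\big(1/(r\sqrt\theta)\big)\big\rfloor.$$
Both lie between $0$ and $J$.

**Columns, Rows and Tiles.** For $0\le j\le J$, group the abscissas into level-$j$ columns by the value of $\lfloor2^j(a+F(a,1))/3\rfloor$. Define level-$j$ rows symmetrically. A level-$j$ *cell* is the product of a level-$j$ column and a level-$j$ row. Write $\lceil a\rceil_j$ for the largest abscissa in the level-$j$ column of $a$.

Moving horizontally within a level-$j$ column changes the abscissa and $F$ by at most $3\cdot2^{-j}$ each. It therefore changes the gap by at most $6L2^{-j\beta}$.

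Cut each column $C$ into tiles according to $\lfloor D_F(\min C,\max C;y)/\eta\rfloor$. Level $j$ has at most $2^j+1/\eta\le4/\eta$ such tiles. Cut the rows into tiles symmetrically.

**Probes.** Let $C$ be a level-$j$ column and put $a'_C=\max C$. If $j<J$, let $a_C$ be the largest abscissa of its leftmost level-$(j+1)$ subcolumn. If $j=J$, let $a_C=\min C$.

In each tile of $C$ that meets $S$, *mark* a lowest and a highest point of $S$. For each marked height $y$, call $(a_C,y)$ and $(a'_C,y)$ *probes* of $C$. Do the same for rows. Each level-$j$ probe adds
$$\eta^{-2}\min\{1,2^{j-j^*}\}$$
to the weight of its point.

Each level has $O(1/\eta)$ probes, with gaps at most $2\theta+6L2^{-j\beta}$. Since $\min\{1,2^{j-j^*}\}2^{-j\beta}\le r^\beta$ and $\theta\le r^\beta$, the probes have total price $\widetilde O(Lr^\beta\theta^{-3})$.

**Links.** Choose a representative from $S$ in every cell that meets $S$. For $\ell_0\le\ell<J$, a *level-$\ell$ link* $e=(z,z')$ joins the representative $z$ of a level-$(\ell+1)$ cell to the representative $z'$ of its parent.

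The cell, column and row of $e$ are those of level $\ell$ that contain it. Each cell has at most four links. A link is *regular* if its cell contains no marked point. Its horizontal and vertical *legs* have values
$$h(e)=H(z'_1,z_2)-H(z),\qquad v(e)=H(z')-H(z'_1,z_2).$$

**Selecting Links.** Fix $\ell$ with $\ell_0\le\ell<j^*$, and let $E_\ell$ be the set of regular level-$\ell$ links. For $j=\ell+1,\dots,j^*$, proceed as follows.

1. Put two links of $E_{j-1}$ in the same *horizontal class* if they agree on $\lceil z_1\rceil_j$, on $\lceil z'_1\rceil_j$, and on the level-$\ell$ column tile containing $z$.
2. Order each class by $z_2$. Select its first $N_j$ and last $N_j$ links, where $N_j=16\cdot2^{j^*-j}$. Select the whole class if it has fewer than $2N_j$ links.
3. Do the same with *vertical classes* of $E_{j-1}$. These are defined by the two rounded heights and the level-$\ell$ row tile containing $z'$, and are ordered by $z'_1$.
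4. Let $E_j$ consist of the links of $E_{j-1}$ that were not selected.

Step $j$ has $O(4^{j-\ell}/\eta)$ classes. Summing over $j$, we select $O(4^{j^*-\ell}/\eta)$ level-$\ell$ links.

**Tests.** Test the representatives of all level-$\ell_0$ cells. Also test both endpoints of every selected link and of every irregular link. There are $O(J/\eta)$ marked points, so the number of tests is
$$O\big(4^{\ell_0}+4^{j^*-\ell_0}/\eta+J^2/\eta\big)=\widetilde O\big(r^{-1}\theta^{-1/2}+\theta^{-1}\big).$$
All these points lie in $S$, so each test has price at most $3\theta/\eta^2$. The total price is as claimed.

**Correctness.** Say that a probe *fails* if $|H|\ge\eta$ there. No probe of level at least $j^*$ fails. At each level $i<j^*$, fewer than $2^{j^*-i}$ probes fail.

Fix a link level $\ell$. For $j\ge\ell$, call a level-$\ell$ column *$j$-clean* if none of its subcolumns of level at least $j$ has a failing probe. A column counts as its own subcolumn. Define clean rows likewise. Put
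$$B=6(J+1)\eta,\qquad h_j(e)=D_H(\lceil z_1\rceil_j,\lceil z'_1\rceil_j;z_2).$$

*Claim 1. If $e$ is regular and its column is $j$-clean, then $|h(e)-h_j(e)|\le B$. The symmetric statement holds for $v(e)$.*

Take $p\in\{z,z'\}$ and $j\le i\le J$. Let $C$ be the level-$i$ column of $p$. The marked points of the tile of $C$ containing $p$ lie in the column of $e$, but outside its cell. One is therefore below that cell and the other above it. In particular, their heights bracket $z_2$.

The corresponding probes do not fail. For $i<J$, Lemma 2.1(1) gives $|D_H(a_C,a'_C;z_2)|\le3\eta$. The step from $\lceil p_1\rceil_{i+1}$ to $\lceil p_1\rceil_i$ is either trivial or the step from $a_C$ to $a'_C$. For $i=J$, Lemma 2.1(2) gives $|D_H(p_1,\lceil p_1\rceil_J;z_2)|\le3\eta$. Summing over $i$ and both endpoints proves Claim 1.

*Claim 2. Let $\ell<j^*$, $\ell\le j\le j^*$ and $e\in E_j$. If the column of $e$ is $j$-clean, then $|h(e)|\le3B(j-\ell+1)$. If its row is $j$-clean, the same bound holds for $|v(e)|$.*

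We prove both statements by induction on $j$. For $j=\ell$ they follow from Claim 1, because the two rounded endpoints coincide.

Let $j>\ell$. By symmetry, it suffices to treat the horizontal leg. The number of rows that are not $(j-1)$-clean is less than
$$\sum_{i=j-1}^{j^*-1}2^{j^*-i}<N_j/4.$$
Since $e$ was not selected, its horizontal class has $N_j$ selected links before it and $N_j$ after it. These links share a column, so each of the two collections meets at least $N_j/4$ rows. We can therefore choose selected links $e^-$ before $e$ and $e^+$ after $e$ whose rows are $(j-1)$-clean.

Both belong to $E_{j-1}$, so $|v(e^\pm)|\le3B(j-\ell)$ by induction. Their endpoints are tested, so $|h(e^\pm)+v(e^\pm)|\le2\eta$. They lie in the $j$-clean column of $e$, so Claim 1 gives
$$|h_j(e^\pm)|\le3B(j-\ell)+2\eta+B.$$
The three links have the same rounded abscissas, and their heights lie in one tile. By Lemma 2.1(1) and one more use of Claim 1,
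$$|h(e)|\le3B(j-\ell)+3\eta+2B\le3B(j-\ell+1).$$
This proves Claim 2.

It follows that every link satisfies $|H(z')-H(z)|\le6B(J+1)$. This is immediate for links with tested endpoints. For other links with $\ell<j^*$, use Claim 2 at $j=j^*$, where every row and column is clean. For $\ell\ge j^*$, use Claim 1 at $j=\ell$.

Finally, let $s\in S$, and let $z$ represent its level-$J$ cell. Applying Lemma 2.1(2) with the level-$J$ probes, once in each direction, gives $|H(s)-H(z)|\le6\eta$. At most $J$ links lead from $z$ to a tested representative of level $\ell_0$. Thus
$$|H(s)|\le7\eta+6BJ(J+1)<36(J+1)^3\eta\le\theta.\qquad\blacksquare$$

## 7 Putting Everything Together

We may assume that $T$ is large. For fixed payoffs, take $K=\lceil2(LT)^{1/\beta}\rceil$, so that discretization costs at most $1$ in total.

*Proof of Theorem 3.1.* The upper bound is Proposition 5.2. For the lower bound, use Proposition 4.1 with $L=\beta=1$ and $\epsilon=(8\kappa m/T)^{1/3}$. Its conditions hold whenever $m\le\kappa'T^{1/7}$, for a small absolute constant $\kappa'$. It gives
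$$R_T=\Omega(m^{1/3}T^{2/3}).\tag{3}$$
Taking $m=\lfloor\kappa'T^{1/7}\rfloor$ yields $\Omega(T^{5/7})$. ∎

*Proof of Theorem 3.2.* Part 1 is Proposition 4.1 with
$$m=1,\qquad\epsilon=\min\big\{(\kappa/T)^{1/4},(\kappa L/T)^{1/(4-\beta)}\big\}.$$

For the upper bounds, apply Lemma 6.4 with $r=\theta^\gamma$, where $0<\gamma\le1$. Apart from logarithmic factors, $\theta$ times the price bound decreases in $\theta$. Lemma 6.2 then gives
$$R_T=\widetilde O\big(\epsilon T+L\epsilon^{\gamma\beta-3}+\epsilon^{-3/2-\gamma}\big).$$
For part 2, use Theorem 2.2 if $\rho>T^{3/4}$. Otherwise take $\gamma=1$ and $\epsilon=\max\{\rho/T,T^{-2/7}\}$. For part 3, take $\gamma=3/(2+2\beta)$ and $\epsilon=T^{-(2+2\beta)/(8+5\beta)}$. ∎

*Proof of Theorem 3.3.* Lemmas 6.2 and 6.3 give $R_T=\widetilde O(\epsilon T+V\epsilon^{-2})$. If $V\le T^{1/4}$, take $\epsilon=(V/T)^{1/3}$. Otherwise use Theorem 2.2.

For the lower bound, take the payoff of Theorem 3.2(1) with $\beta=1$ and $L=V$. It is a piecewise linear function of $x_1+x_2$ whose slope changes by at most $4V$ in total. Its variation is therefore at most $4V+2\le6V$. Dividing it by $6$ gives the required payoff. ∎

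*Proof of Corollary 3.4.* The payoffs behind (3) have variation at most $6$. Using $\min\{m,\lfloor\kappa'T^{1/7}\rfloor\}$ stages gives the lower bound.

If $m>T^{1/7}$, the upper bound is Theorem 3.1. Otherwise, cut the stretches into at most $2m$ pieces of length at most $\lceil T/m\rceil$, and restart the algorithm of Theorem 3.3 on each piece. The total regret is $\widetilde O(m(T/m)^{2/3})$. ∎

## A Proof of Lemma 6.2

We bound the regret against the best grid point in hindsight, for an arbitrary sequence $X_1,\dots,X_T$ fixed before play. This implies the stochastic bound.

Rounding each $X_t$ up to $\mathcal G$ does not change the outcome at any grid point. The game therefore has finitely many sequences and finitely many deterministic policies. By the minimax theorem, it suffices to bound the expected regret under each known prior on sequences.

Let $s\in\mathcal G$ be the best point in hindsight, with ties broken in a fixed way. Fix a round and condition on the history. Let $F$ be the conditional CDF of $X_t$, and let $F_s$ be its CDF given also $s$. Define gaps using $F$, and set
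$$H_s=F_s-F,\qquad\nu(x)=\mathbb E[H_s(x)^2],\qquad Z=g(s)H_s(s)-\operatorname{gap}(s),\qquad\delta=\mathbb EZ.$$
Playing $x$ has expected regret
$$\mathbb E[g(s)F_s(s)]-g(x)F(x)=\delta+\operatorname{gap}(x).$$
By Pinsker's inequality, the observed bit has mutual information at least $2\nu(x)$ with $s$.

Let $N$ be the number of powers of two in $[\epsilon/4,1]$, and put $\Gamma=16N\Pi$. We claim that some $x\in\mathcal G$ satisfies
$$\delta+\operatorname{gap}(x)\le\epsilon+\Gamma\nu(x).\tag{4}$$
Suppose not. A point of gap zero shows that $\delta>\epsilon$. Also, $\Gamma\nu(x)\le\delta+\operatorname{gap}(x)$ for every $x$.

Whenever $Z\ge\delta/2$, the power of two $\theta$ with $\theta\le|H_s(s)|<2\theta$ satisfies
$$\delta/4<\theta\le1,\qquad\operatorname{gap}(s)\le2\theta,\qquad Z\le2\theta.$$
Let $p_\theta$ be the probability that $\operatorname{gap}(s)\le2\theta$ and $|H_s(s)|\ge\theta$. Summing over powers of two in $(\delta/4,1]$, we get
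$$\delta/2\le\sum_\theta2\theta p_\theta.$$

Let $w$ be the assumed $\theta$-certificate for $F$. On the event defining $p_\theta$, we have $\sum_xw(x)H_s(x)^2\ge1$. Therefore
$$p_\theta\le\sum_xw(x)\nu(x)\le\frac1\Gamma\sum_xw(x)\big(4\theta+\operatorname{gap}(x)\big)\le\frac{4\Pi\epsilon}{\Gamma\theta}.$$
It follows that $\delta/2\le8N\Pi\epsilon/\Gamma=\epsilon/2$, a contradiction.

Play a point satisfying (4) in every round. By the chain rule, the total information gained about $s$ is at most $\ln|\mathcal G|$. The expected regret is thus at most $\epsilon T+\frac\Gamma2\ln|\mathcal G|$. ∎
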